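# The Price of Unknown Serial Correlation in Bandwidth Selection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The cost of choosing a bandwidth without knowing the error spectrum is computed. The setting is equally spaced regression with an arbitrary trend, stationary Gaussian errors, and a grid of bandwidths between $n^{-1+\delta}$ and $n^{-\delta}$. At low frequencies the log–log plot of the spectrum has slope between $a-1$ and $\eta$, where $0<a<1$, and second derivative at most $\eta$ in absolute value. Here $\eta\to0$ more slowly than any power of $n$. For cosine series estimators, the minimax relative excess risk over the best bandwidth is asymptotic to $\eta\log^2(1/\eta)/(2a^2)$. For local linear estimators and discrete smoothing splines it has the same order. These bounds are attained by computing a score in much narrower windows and rescaling it. For the same smoothers, no selector is asymptotically optimal for every fixed Hölder continuous trend and every regularly varying spectrum, even if the memory parameter is known.

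AMS Subject Classification: primary 62G08; secondary 62M10, 62C20.

Key words and phrases: bandwidth, long memory, minimax regret, partitioned cross-validation, serial correlation.

## 1. INTRODUCTION

Anyone who smooths a time series must decide which of its slow movements are trend and which are noise. With independent errors the decision can be left to the data. The noise level is then the same at all frequencies, and standard criteria select a bandwidth that is asymptotically as good as the best one (Li 1987). With correlated errors these criteria fail. See Altman (1990), Hart (1991), and the review by Opsomer, Wang and Yang (2001).

Marron (1987) suggested partitioned cross-validation as a remedy. Its principle is to compute a score at a scale where it behaves well, a factor $m$ away from the scale of interest, and to return by multiplying by a power of $m$. The return is exact only for a power law, so $m$ must be neither too small nor too large. Marron analyzed this trade-off for independent data. He also raised the question of whether a selector of this kind can be best possible in a minimax sense.

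This paper shows that under serial correlation the principle does lead to a minimax selector. The reason is that a trend can imitate the noise at the frequencies that matter, and for some distance above them. Every selector is therefore forced to extrapolate from still higher frequencies. The resulting loss is governed by how much the log–log plot of the spectrum can bend.

Section 2 defines the selector. Section 3 gives the assumptions and results, which concern an equally spaced design and bandwidths in a polynomial range. The trade-off in $m$ is quantified there, and a matching lower bound is proved for Gaussian errors. The two bounds agree in the constant for cosine series, and in order for local linear estimators and discrete splines.

Section 3 also shows that the classical optimality theorem does not extend to the usual long memory model, in which the spectrum is a power times an arbitrary slowly varying function. Every selector fails for some fixed Hölder continuous trend and some fixed Gaussian error process of this kind. Yet, given a bound on the memory parameter, every risk ratio greater than one is attainable.

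Other methods are discussed in Section 4. Proofs are in the Appendix.

## 2. THE METHOD

The data are $Y=g+\varepsilon\in\mathbb R^n$. The trend $g$ is an arbitrary vector, and a function on $[0,1]$ is identified with its values at the points $i/n$. The errors are stationary with mean zero and spectral density $S$, so that

$$E\varepsilon_i\varepsilon_{i+j}=\int_0^\pi\cos(j\lambda)S(\lambda)\,d\lambda .$$

Write $\langle x,y\rangle=n^{-1}\sum\bar x_iy_i$ and $\|x\|^2=\langle x,x\rangle$. The estimators are $W_hY$, where $W_h$ is a real matrix whose window covers about $b=nh$ observations. Their loss and risk are

$$L(h)=\|W_hY-g\|^2,\qquad R(h)=EL(h).$$

A *selector* is any rule, possibly randomized, for choosing $h$ from a finite set $\mathcal H_n$ on the basis of $Y$.

The residuals $r_h=Y-W_hY$ satisfy the identity underlying the criterion of Mallows (1973):

$$E\|r_h\|^2=E\|\varepsilon\|^2+R(h)-2P(h),\qquad P(h)=E\langle\varepsilon,W_h\varepsilon\rangle. \tag{2.1}$$

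So the task is to estimate $P(h)$. Consider

$$Q(h,t)=\langle r_h,W_tr_h\rangle .$$

Whatever the trend, this estimates $P(t)$ with an error of order $R(h)$. At $t=h$ such an error is fatal. At $t=h/m$ the target is larger by a power of $m$, while the error is not.

Accordingly, fix $0<a<1$ and put

$$\hat\alpha(h)=\max\Big\{a,\ \log_2\frac{Q(h,h/2m)}{Q(h,h/m)}\Big\},\qquad \hat P(h)=m^{-\hat\alpha(h)}Q(h,h/m).$$

Set $\hat P(h)=0$ unless both values of $Q$ are positive. The *rescaled selector* $\hat h_m$ is the minimizer over $\mathcal H_n$ of

$$RS(h)=\|r_h\|^2+2(1+\omega U)\hat P(h). \tag{2.2}$$

Here $U$ is uniform on $[-1,1]$ and independent of the data, and $\omega$ is a small number specified below. The random factor is needed only for the best constant.

## 3. ANALYSIS

Let $e_\lambda$ be the complex sinusoid $(e^{\mathrm ij\lambda})_{j=1}^n$. Assume that:

(1) For some $0<\delta<1/3$, the set $\mathcal H_n$ lies in $[n^{-1+\delta},n^{-\delta}]$, meets each subinterval $[h,2h]$, and has at most $n$ points.

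(2) There are $\theta>0$ and a real function $\phi$, with $\phi(0+)=1$ and $|\phi(u)|\le C\min(1,u^{-2})$, such that the following holds for $n^{\delta/2}\le b\le n^{1-\delta}$. The operator norm of $W_h$ is at most $C$, and with $e=e_{u/b}$,

$$\int_0^{\pi b}\Big\{|\langle e,W_he\rangle-\phi(u)|+\|W_he-\phi(u)e\|^2+\|W_h'e-\phi(u)e\|^2\Big\}du\le Cn^{-\theta}.$$

(3) $J_2(\alpha)\le J_1(\alpha)$ for $0<\alpha\le1$, where $J_k(\alpha)=\int_0^\infty\phi(u)^ku^{\alpha-1}du$.

(4) $\|W_hg-g\|^2=O(h^2)$ on $\mathcal H_n$ for each infinitely differentiable function $g$.

Assumptions (2)–(4) are verified in the Appendix, boundary effects included, for three smoothers:

* The *cosine series* estimator is the projection on the vectors $(\cos\{\pi k(i-\frac12)/n\})_{i=1}^n$, $0\le k<1/h$.
* The *local linear* estimator uses a symmetric unimodal probability density $K$ as kernel. It is assumed that $K$ is supported on $[-1,1]$, is Lipschitz on $\mathbb R$, and has a derivative of bounded variation.
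* The *discrete smoothing spline* is $W_h=(I+b^{2p}\Delta_p'\Delta_p)^{-1}$, where $\Delta_p$ takes $p$th differences. The case $p=2$ is the Hodrick–Prescott filter.

Put $\kappa=\max_{a\le\alpha\le1}J_1(\alpha)/J_2(\alpha)$. For cosine series, $\kappa=1$.

The errors are assumed to form a linear process $\varepsilon_i=\sum_kc_k\zeta_{i-k}$. The $\zeta_k$ are independent, with a fixed common distribution having mean zero, variance one and all moments finite.

Let $\lambda_n=n^{-\delta/4}$. Say that $S\in\mathcal S_n(a,\eta)$ if there is a function $\psi$ on $\mathbb R$, with Lipschitz derivative, such that

$$a-1\le\psi'\le\eta,\qquad|\psi''|\le\eta,\qquad|\log S(\lambda)-\psi(\log\lambda)|\le\eta\ \text{ for }\lambda\le\lambda_n,$$

and if $S(\lambda)\le\eta^{-1}n^\eta S(\lambda_n)$ for $\lambda>\lambda_n$.

A spectrum behaving like $\lambda^{-2d}$ has slope $-2d$. So $a$ bounds the memory parameter, and $\eta$ bounds the speed at which that parameter drifts with the time scale. At high frequencies there is only a crude upper bound.

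The regret of a selector is

$$\rho_n(\hat h)=\sup_{S\in\mathcal S_n(a,\eta)}\ \sup_{g\in\mathbb R^n}\ \frac{EL(\hat h)}{\min_{\mathcal H_n}R(h)}-1 .$$

In Theorems 1 and 2, $\eta=\eta_n\to0$ and $\log(1/\eta)=o(\log n)$. The class then eventually contains every stationary invertible fractional ARIMA spectrum with $0\le 2d\le1-a$.

**Theorem 1:** Assume (1)–(3). Let $m\to\infty$ with $\log m=o(\log n)$, and suppose that $\omega=\frac12\eta\log^2m\to0$. Then for large $n$,

$$\rho_n(\hat h_m)\le C\,(m^{-a}\log m+\eta\log^2m). \tag{3.1}$$

This also holds if $U$ is replaced by $0$. For $m_0=\eta^{-1/a}$ and uniform $U$,

$$\rho_n(\hat h_{m_0})\le\{\kappa+o(1)\}\,\frac{\eta\log^2(1/\eta)}{2a^2}. \tag{3.2}$$

The first term in (3.1) comes from estimation error left in the residuals, and it falls as $m$ grows. The second is the error of rescaling, and it rises. This is the analogue of Marron's trade-off. The next result shows that no selector can avoid it.

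**Theorem 2:** Assume (1)–(3), and let the errors be Gaussian. There is a constant $\kappa_0>0$, depending only on $a$ and the smoother, such that

$$\inf_{\hat h}\rho_n(\hat h)\ge\{\kappa_0+o(1)\}\,\frac{\eta\log^2(1/\eta)}{2a^2},$$

where the infimum is over all selectors. For cosine series one may take $\kappa_0=1$, and hence

$$\inf_{\hat h}\rho_n(\hat h)\ \sim\ \rho_n(\hat h_{m_0})\ \sim\ \frac{\eta\log^2(1/\eta)}{2a^2}. \tag{3.3}$$

For example, a factor $\{\log(1/\lambda)\}^k$ in a long memory spectrum gives curvature of order $(\log n)^{-2}$ at the frequencies in question. Over a class that allows this much curvature, the minimax regret is of order $(\log\log n/\log n)^2$. This is far slower than any of the polynomial rates met in bandwidth selection for independent data.

In Theorem 2 the unfavorable trend and spectrum change with $n$. One might hope that for a fixed trend and a fixed spectrum, regular variation would be enough for asymptotic optimality. It is not.

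**Theorem 3:** Assume (1)–(4), and fix $0<\alpha\le1$. For every selector there are a Hölder continuous function $g$ and a stationary Gaussian error sequence, neither depending on $n$, such that

$$S(\lambda)=\lambda^{\alpha-1}\Lambda(\lambda),\qquad1\le\Lambda\le3,\qquad\Lambda\text{ slowly varying at }0,$$

and $L(\hat h)/\min_{\mathcal H_n}L(h)$ does not tend to one in probability.

The proof gives more. If a selector is optimal for all Hölder continuous trends whenever such a $\Lambda$ equals one near zero, then for some slowly varying $\Lambda$ and some such trend its loss ratio is not even bounded in probability. On the other hand, an arbitrarily small concession removes the difficulty.

**Corollary:** Assume (1)–(3). For each $s>0$ there is a fixed $m$ such that, with $U=0$,

$$\limsup_{n\to\infty}\ \sup_g\ EL(\hat h_m)/\min_{\mathcal H_n}R(h)\le1+s$$

for every $S$ that is regularly varying at zero with index in $(a-1,0]$ and is bounded outside each neighborhood of zero.

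## 4. COMPARISON WITH OTHER METHODS

Marron's own proposal for correlated errors was to cross-validate on every $m$th point. Thinning removes the correlation on which the best bandwidth depends, and Chu and Marron (1991) found the resulting bandwidth to be asymptotically biased. The score (2.2) keeps the rescaling step. However it moves to narrower windows, where the correlation is still visible, and it estimates the exponent.

Hall, Lahiri and Polzehl (1995) proved first order optimality of the block bootstrap and of leave-out cross-validation under short and long range dependence. Their results require a smooth trend and a suitably chosen block length. Plug-in approaches under long memory are developed by Robinson (1997) and Ray and Tsay (1997). All of this work uses smoothness of the trend to separate it from the noise, so there is no conflict with Theorem 3, whose trends are rough.

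For trends of unknown smoothness, Krivobokova, Serra, Rosales and Klockmann (2018) obtain adaptive rates under short memory. The closest results under long memory are those of Caron, Dedecker and Michel (2020) and Caron Parte, Dedecker and Michel (2026). They prove risk bounds up to a constant factor, for penalties that depend on the error process, and they calibrate the penalties by heuristics derived from Birgé and Massart (2007). Theorems 1 and 2 treat a penalty computed from the data, give leading constant one, and identify the next term.

Several ingredients are borrowed. Hall, Jing and Lahiri (1998) extrapolate a long memory variance from two smaller scales. Hiding part of the noise in a random trend is a familiar device for lower bounds; see for example Wang, Brown, Cai and Levine (2008).

Some questions are left open. The exact constant is found here only for cosine series. The choice $m_0$ uses $a$ and $\eta$. Finally, the lower bounds concern the selection of one bandwidth, and do not cover averages of several fits.

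## APPENDIX

Throughout, $C$ and $c$ are positive constants, and $\nu$ is any nonnegative quantity that is $O(n^{-c})$ for some $c>0$. All three may change from line to line. In the lemmas and the proof of Theorem 1, all bounds are uniform in $g$, $h$ and $S$. Because $m$ and $1/\eta$ are $n^{o(1)}$, their powers can be absorbed in $\nu$, and $\nu=o(\eta)$.

Let $V(h)=E\|W_h\varepsilon\|^2$, and let $n\tau$ be the largest eigenvalue of the covariance matrix of $\varepsilon$. With $x=-\log(nh)$, put

$$\alpha_x=1+\psi'(x),\qquad\sigma(h)=\exp\{x+\psi(x)\}.$$

For $t<h$,

$$(h/t)^a\le\sigma(t)/\sigma(h)\le(h/t)^2. \tag{A.1}$$

**Lemma 1:** For $S\in\mathcal S_n(a,\eta)$ and $n^{\delta/2}\le nh\le n^{1-\delta}$,

$$P(h)=\sigma(h)\{J_1(\alpha_x)+O(\eta)\},\qquad V(h)=\sigma(h)\{J_2(\alpha_x)+O(\eta)\},\qquad\tau\le\nu\sigma(h).$$

If $h\in\mathcal H_n$ and $t$ is $h/m$ or $h/2m$, then

$$|E\langle W_h\varepsilon,W_t\varepsilon\rangle|+|E\langle W_h\varepsilon,W_t'\varepsilon\rangle|\le C\sigma(h). \tag{A.2}$$

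*Proof.* For real matrices $B$ and $\tilde B$,

$$E\langle B\varepsilon,\tilde B\varepsilon\rangle=\sigma(h)\int_0^{\pi b}\operatorname{Re}\langle Be_{u/b},\tilde Be_{u/b}\rangle\,s(u)\,du,\qquad s(u)=e^{-\psi(x)}S(u/b).$$

The definition of the class gives

$$s(u)\le n^{o(1)}\max(u^{a-1},1). \tag{A.3}$$

The integrand in (2) is bounded. Splitting at $u=n^{-\theta}$ shows that its integral against any weight satisfying (A.3) is at most $n^{-a\theta+o(1)}$. Against such a weight, therefore, $\langle e,W_he\rangle$ and $\|W_he\|^2$ can be replaced by $\phi$ and $\phi^2$ at a cost of $\nu$.

Let $w(u)=\exp\{\psi(x+\log u)-\psi(x)\}$. For $u\le n^{\delta/4}$ we have $s=w\{1+O(\eta)\}$. Larger values of $u$ contribute at most $\nu$ to the integrals of $|\phi|s$ and $|\phi|w$. By Taylor's theorem,

$$|w(u)-u^{\alpha_x-1}|\le\tfrac12\eta(\log u)^2\max(u^{a-1},u^\eta).$$

This gives the formulas for $P$ and $V$.

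Next, $n\tau\le n\int_0^{1/n}S+\pi\sup_{\lambda\ge1/n}S(\lambda)$. By (A.3), $\tau\le n^{o(1)}h^a\sigma(h)\le\nu\sigma(h)$.

For (A.2), write $W_he_\lambda$ as $\phi(nh\lambda)e_\lambda$ plus a remainder, and do the same for $W_t$ and $W_t'$. The product of the main terms contributes at most $C\sigma(h)\int|\phi|s\le C\sigma(h)$. By the Cauchy–Schwarz inequality, the other products contribute at most $\nu\{\sigma(h)\sigma(t)\}^{1/2}$. By (A.1) this is at most $\nu\sigma(h)$. ∎

The functions $J_k$ are positive and Lipschitz on a neighborhood of $[a,1]$. Hence $P$, $V$ and $\sigma$ are of the same order, and

$$0<P(h)\le\{\kappa+o(1)\}R(h). \tag{A.4}$$

**Lemma 2:** Let the $n$-vector $z$ be a linear transformation of the $\zeta_k$, with covariance matrix of norm at most $n\tau$. For a fixed vector $v$ and matrix $B$, the variable $X=\langle v,z\rangle+\langle z,Bz\rangle$ satisfies, for $p\ge2$,

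$$(E|X-EX|^p)^{1/p}\le C_p\{\tau(\|v\|^2+E\|Bz\|^2)\}^{1/2}.$$

*Proof.* Whittle (1960) bounds the $L^p$ norm of a centered linear or quadratic form in the $\zeta_k$ by $C_p$ times the root sum of squares of its coefficients. Write $z=M\zeta$ and use $\|M'BM\|_F\le\|M\|_{\rm op}\|BM\|_F$. ∎

Lemma 2 is always used with Markov's inequality and a large $p$, in the following way. Suppose there are $O(n)$ such variables, and for each the right side is at most $\nu$ times a given scale. Then with probability $1-O(n^{-10})$, each differs from its mean by at most $\nu$ times its scale.

### Proof of Theorem 1

Put $\ell=\log m$ and $R^*=\min R(h)=R(h^*)$.

*Step 1: the random terms.* Let $t$ be $h/m$ or $h/2m$. Up to constants, $L(h)$, $\|r_h\|^2-\|\varepsilon\|^2$ and $Q(h,t)$ have the form in Lemma 2, with $B$ equal respectively to

$$W_h'W_h,\qquad W_h'W_h-2W_h,\qquad(I-W_h)'W_t(I-W_h).$$

In each case $\|v\|^2\le C\|g-W_hg\|^2\le CR(h)$, and $E\|B\varepsilon\|^2\le C\sigma(t)\le n^{o(1)}R(h)$. Also $\tau\le\nu R(h)$. So on an event $\Omega$ of probability $1-O(n^{-10})$, all these variables lie within $\nu R(h)$ of their means, for all $h\in\mathcal H_n$.

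Write $r_h=(g-W_hg)+\varepsilon-W_h\varepsilon$ and use (A.2). This gives $EQ(h,t)=P(t)+O(R(h))$. Thus on $\Omega$,

$$|Q(h,t)-P(t)|\le CR(h). \tag{A.5}$$

*Step 2: the rescaling.* Define

$$T(x)=\psi(x)-\psi(x+\ell)+\ell\psi'(x+\ell)=\int_0^\ell y\,\psi''(x+y)\,dy .$$

Then $|T|\le\omega$ and $|T'|\le2\eta\ell$. We claim that on $\Omega$,

$$|\hat P(h)-P(h)e^{-T(x)}|\le C\ell(\eta+m^{-a})R(h). \tag{A.6}$$

Let $z=R(h)/P(h/m)$, and suppose first that $z\le1/\ell$. By (A.5), $\log Q(h,t)=\log P(t)+O(z)$ for both values of $t$. By Lemma 1,

$$\log P(h)=x+\psi(x)+\log J_1(\alpha_x)+O(\eta),$$

and the same formula holds at $h/m$ and $h/2m$, with $x$ increased by $\ell$ and $\ell+\log2$.

It follows that $\hat\alpha(h)=\alpha_{x+\ell}+O(\eta+z)$. The truncation at $a$ does no harm, since $\alpha_{x+\ell}\ge a$. Using $|\alpha_{x+\ell}-\alpha_x|\le\eta\ell$, we obtain

$$\log\hat P(h)=\log P(h)-T(x)+O(\ell\eta+\ell z).$$

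The error term is bounded, and $zP(h)\le Cm^{-a}R(h)$ by (A.1). This proves (A.6) in the first case.

If $z>1/\ell$, then $P(h/m)$ and $|Q(h,h/m)|$ are at most $C\ell R(h)$. So $P(h)$ and $\hat P(h)$ are both at most $C\ell m^{-a}R(h)$, and (A.6) holds again.

*Step 3: the first bound.* Put $\beta=\ell(\eta+m^{-a})+\omega^2$. By (2.1), Step 1 and (A.6), on $\Omega$,

$$RS(h)-\|\varepsilon\|^2=R(h)+2P(h)\{\omega U-T(x)\}+O(\beta R(h)). \tag{A.7}$$

By (A.4), for every value of $U$ the minimizer lies in the nonrandom set

$$\mathcal G=\{h\in\mathcal H_n:R(h)\le[1+C(\omega+\beta)]R^*\}.$$

Also $L(\hat h_m)\le(1+\nu)R(\hat h_m)$ on $\Omega$.

Off $\Omega$, use $0\le\hat P(h)\le C\|r_h\|^2$. Comparison with $h^*$ gives $\|r_{\hat h_m}\|^2\le C\|r_{h^*}\|^2$, and hence $L(\hat h_m)\le C(R^*+\|\varepsilon\|^2)$. Moreover $E\|\varepsilon\|^4\le C(n\tau)^2\le C(nR^*)^2$. So the complement of $\Omega$ contributes at most $\nu R^*$ to $EL(\hat h_m)$. This proves (3.1).

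*Step 4: the constant.* Now let $m=m_0$, so that $\beta=o(\omega)$. Let $x_0$ correspond to the smallest member of $\mathcal G$. For $h\in\mathcal G$, (A.1) gives

$$P(h)|T(x)-T(x_0)|\le CR^*e^{-a(x_0-x)}\,\eta\ell\,(x_0-x)\le C\eta\ell R^*.$$

Put $v=U-T(x_0)/\omega$. This variable has density $\frac12$ on a subinterval of $[-2,2]$. On $\mathcal G$, the right side of (A.7) equals $R(h)+2\omega vP(h)+O(\beta R^*)$. Define

$$f(v)=\min_{h\in\mathcal G}\{R(h)-R^*+2\omega vP(h)\}.$$

Fix $k>1$. On $\Omega$, with $\hat h=\hat h_m$,

$$R(\hat h)-R^*+2\omega vP(\hat h)\le f(v)+C\beta R^*,\qquad R(\hat h)-R^*+2\omega kvP(\hat h)\ge f(kv).$$

Eliminating $P(\hat h)$ gives

$$R(\hat h)-R^*\le\frac{kf(v)-f(kv)}{k-1}+\frac{Ck\beta R^*}{k-1}. \tag{A.8}$$

The function $f$ is concave and piecewise linear, with $f(0)=0$. It therefore equals a linear function minus a sum of terms $p_i(\pm v-s_i)_+$ with $p_i,s_i\ge0$. The total change in slope is $\sum p_i$, which by (A.4) is at most $2\omega\{\kappa+o(1)\}R^*$.

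The $i$th term contributes at most $p_is_i\,1(\pm v>s_i/k)$ to the first fraction in (A.8). The mean of this over $U$ is at most $p_is_i(2-s_i/k)_+/2\le kp_i/2$. Hence $\rho_n(\hat h_m)\le\{k\kappa+o(1)\}\omega$. Since $k>1$ is arbitrary, (3.2) follows. ∎

### Proof of Theorem 2

*Step 1: two spectra.* Fix $\alpha\in(a,1)$. In this proof, define $\ell$ by $e^{-\alpha\ell}=\eta\log(1/\eta)$, so that $\ell\sim\alpha^{-1}\log(1/\eta)$.

Let $\xi$ be the continuously differentiable function that vanishes on $[\ell,\infty)$ and has $\xi''=\eta$ on $(-\ell,\ell)$, $\xi''=-\eta$ on $(-3\ell,-\ell)$, and $\xi''=0$ elsewhere. Then

$$0\le\xi\le4\eta\ell^2,\qquad|\xi'|\le2\eta\ell,\qquad\xi(y)\le\tfrac12\eta(\ell-y)_+^2,$$

with equality in the last bound for $y\ge-\ell$.

Put $b_0=n^{1/2}$, $\sigma_0=b_0^{-\alpha}$ and $t=b_0/(nh)$. For large $n$, the two spectra

$$S_\pm(\lambda)=\lambda^{\alpha-1}\exp\{\pm\xi(\log(b_0\lambda))\}$$

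belong to $\mathcal S_n(a,\eta)$. Their difference $D=S_+-S_-$ is nonnegative, and

$$I_D=\int_0^\pi D\le C\sigma_0\int\xi(y)e^{\alpha y}dy\le C\sigma_0\eta e^{\alpha\ell}=o(\sigma_0).$$

Let $P_\pm$ and $V_\pm$ correspond to $S_\pm$. Put $P_D=P_+-P_-$ and $N=V_+-P_D$. By Lemma 1, uniformly on $\mathcal H_n$,

$$V_\pm(h)\sim N(h)\sim\sigma_0t^\alpha J_2(\alpha). \tag{A.9}$$

The same lemma shows that, uniformly for $t$ in compact subsets of $(0,\infty)$,

$$P_D(h)\sim\eta\ell^2\sigma_0t^\alpha J_1(\alpha). \tag{A.10}$$

*Step 2: a trend that makes two bandwidths tie.* Let $G$ be a stationary Gaussian vector with spectral density $b_01_{[1,2]}(b_0\lambda)$, and put $q(h)=1-E\|G-W_hG\|^2$. By (2),

$$q(h)=t\int_{1/t}^{2/t}(2\phi-\phi^2)\,du+O(t\nu).$$

Thus $q\le1$ always, and $|q|\le C(t^2+t\nu)$ for $t\le1$. Since $\phi(0+)=1$, we also have $q\ge\frac12$ on some fixed interval $[t',2t']$ for large $n$.

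For cosine series, take $G$ instead to be the nonrandom cosine vector of norm one with index $\lfloor n^{1/2}\rfloor$. The same three statements hold, and now $q$ takes only the values $0$ and $1$.

Let $A$ be the minimum of $N(h)/q(h)$ over those $h\in\mathcal H_n$ with $q(h)>0$, and let it be attained at $h_1$. By (1), (A.9) and the bounds on $q$, the number $A$ is of exact order $\sigma_0$. Also, the value of $t$ at $h_1$ stays in a compact subset of $(0,\infty)$, and $q(h_1)\ge c$. By construction,

$$A\{1-q(h)\}+N(h)\ge A\quad\text{for all }h\in\mathcal H_n,\text{ with equality at }h_1. \tag{A.11}$$

*Step 3: two models for the same data.* In the first model the trend is $A^{1/2}G$ and the errors have spectrum $S_+$. In the second the trend is $A^{1/2}G+H$ and the errors have spectrum $S_-$, where $H$ is stationary Gaussian with spectral density $D$. All components are independent. Then $Y$, and hence $\hat h$, has the same distribution in both models.

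The risks, averaged over the trend, are

$$\bar R_+=A(1-q)+V_+,\qquad\bar R_-=\bar R_++I_D-2P_D .$$

By (A.11),

$$\bar R_+(h)+\bar R_-(h)\ge2A+I_D\quad\text{for all }h. \tag{A.12}$$

On the other hand, $\bar R_+\le A+\nu\sigma_0$ at the largest member of $\mathcal H_n$, and $\bar R_-(h_1)=A+I_D-P_D(h_1)$.

In either model $W_hY-g$ is Gaussian, with covariance matrix of norm at most $n\nu\sigma_0$. For $H$ and the errors this follows from Lemma 1 applied to $S_+$. For $A^{1/2}G$ the norm is at most $\pi Ab_0$. By (A.9) and (A.11), $\bar R_\pm\ge A(1-q)+V_\pm\ge A/2$, and clearly $\bar R_\pm\le C$. Lemma 2 therefore gives

$$E_\pm L(\hat h)\ge(1-\nu)E\bar R_\pm(\hat h).$$

Conditioning on the trend gives $E_\pm L(\hat h)\le\{1+\rho_n(\hat h)\}\min\bar R_\pm$. Add these inequalities over the two models and use (A.12):

$$\{1+\rho_n(\hat h)\}\{2A+I_D-P_D(h_1)+\nu\sigma_0\}\ge(1-\nu)(2A+I_D).$$

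Now use $I_D=o(A)$, $A=N(h_1)/q(h_1)$, (A.9) and (A.10) to obtain

$$\rho_n(\hat h)\ge\{1+o(1)\}\,q(h_1)\,\frac{J_1(\alpha)}{J_2(\alpha)}\cdot\frac{\eta\log^2(1/\eta)}{2\alpha^2}.$$

This proves the first assertion. For cosine series, $q(h_1)=1$ and $J_1=J_2$, and we let $\alpha$ decrease to $a$. ∎

### Proof of Theorem 3

Call $\Lambda$ *flat* if it is continuous, lies between 1 and 3, and equals one near zero. The corresponding spectrum eventually belongs to $\mathcal S_n(\alpha/2,1/\log n)$, so Lemma 1 applies to it. Let $|\cdot|_\gamma$ be the Hölder norm on $[0,1]$ with exponent $\gamma=\alpha/5$.

We may suppose that the loss ratio tends to one in probability whenever $\Lambda$ is flat and $|g|_\gamma<\infty$, since otherwise there is nothing to prove.

Put $b_0=n^{1/3}$, $\sigma_0=b_0^{-\alpha}$ and $t=b_0/(nh)$. Define

$$D_k(u)=2\min\{1,(2-k^{-1}|\log u|)_+\},\qquad I_k=\int_0^\infty D_k(u)u^{\alpha-1}du .$$

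Let $Z$ be a stationary Gaussian process on $\mathbb R$ with spectral density $D_k(u)u^{\alpha-1}$ on $(0,\infty)$. Its paths are infinitely differentiable. Put $H_n(y)=\sigma_0^{1/2}Z(ny/b_0)$.

For large $n$, the values of $H_n$ at the design points have spectral density $\lambda^{\alpha-1}D_k(b_0\lambda)$. The maxima of $|Z|$ and $|Z'|$ on $[0,n]$ have mean $O(\log n)$. So for fixed $k$,

$$E|H_n|_\gamma=O(n^{-\alpha/6+2\gamma/3}\log n)\to0. \tag{A.13}$$

*Step 1: two models.* Fix an infinitely differentiable $g_0$ and a flat $\Lambda_0$. Model I has trend $g_0+H_n$, and independent errors given by $\Lambda_0$. Model II has trend $g_0$, and errors given by $\Lambda_0+D_k(b_0\,\cdot)$, which is flat for large $n$. The data have the same distribution in both models.

In Model I, the replacement following (A.3) shows that the mean of $L(h)$ is

$$\sigma_0\{I_k-t^\alpha B_k(t)+o(1)\}+\|g_0-W_hg_0\|^2,$$

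uniformly for $t\le2$, where

$$B_k(t)=\int_0^\infty(2\phi-\phi^2)(u)\,D_k(tu)\,u^{\alpha-1}du-J_2(\alpha).$$

The functions $B_k$ are uniformly bounded. As $k\to\infty$ they converge, uniformly on $[1,2]$, to $4J_1-3J_2$, which is at least $J_1$ by (3). Choose $k_0$ so that $B_k\ge J_1/2$ on $[1,2]$ for $k\ge k_0$. Choose $t_0\in(0,1)$ so that $t^\alpha|B_k(t)|\le J_1/4$ for $t<t_0$.

By (4), the term involving $g_0$ is $o(\sigma_0)$ when $1\le t\le2$. All spectra involved are at most $3\lambda^{\alpha-1}$, so Lemma 2 applies with $\tau\le\nu\sigma_0$. Hence for $k\ge k_0$ there is a $c_k>0$, not depending on $g_0$, such that in Model I

$$\Pr\Big\{\min_{t<t_0}L(h)\ge(1+c_k)\min L(h)\Big\}\to1. \tag{A.14}$$

In Model II, $R(h)\ge V(h)\ge c\sigma_0$ whenever $t\ge t_0$. A bandwidth of order $n^{-1/2}$ has risk $O(n^{-\alpha/2})=o(\sigma_0)$. So by Lemma 2, in Model II

$$\Pr\Big\{\min_{t\ge t_0}L(h)>k\min L(h)\Big\}\to1. \tag{A.15}$$

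*Step 2: failure at one sample size.* We claim the following. Given $g_0$, $\Lambda_0$, $k\ge k_0$ and $r>0$, there are arbitrarily large $n$ for which some infinitely differentiable $g_1$ with $|g_1-g_0|_\gamma\le r$ satisfies

$$\Pr\{L(\hat h)>k\min L(h)\}>\tfrac12 \tag{A.16}$$

in Model II with $g_1$ in place of $g_0$.

To see this, take independent processes $H_{n_1},H_{n_2},\dots$ and put $F_j=g_0+\sum_{i<j}H_{n_i}$. Choose $n_1<n_2<\cdots$ successively, so large that:

* $\sum_jE|H_{n_j}|_\gamma\le r/10$, and $\sum_{i>j}E|H_{n_i}|_\gamma\le n_j^{-3}$ for each $j$.
* At $n=n_j$, with $F_j$ in place of $g_0$, the probabilities in (A.14) and (A.15), averaged over $F_j$, are at least $1-1/j$.

The first requirement can be met by (A.13). The second can be met by dominated convergence, since the distribution of $F_j$ is fixed before $n_j$ is chosen.

The limit $F_\infty$ has finite Hölder norm almost surely. By our supposition and dominated convergence, the loss ratio tends to one in probability when the trend is $F_\infty$ and the errors are given by $\Lambda_0$.

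At sample size $n_j$, replace $F_\infty$ by $F_{j+1}$. The error covariance matrix has all eigenvalues at least one, so the conditional distribution of $Y$ changes by $o_p(1)$ in total variation. For given $Y$, each $L(h)^{1/2}$ changes by $O_p(n_j^{-3})$. By Lemmas 1 and 2, $\min L\ge1/n_j$ with probability tending to one. So the loss ratio still tends to one.

We are now in Model I with $F_j$ in place of $g_0$. By (A.14), the selected bandwidth has $t\ge t_0$ with probability tending to one. This is a statement about the distribution of $Y$, so it also holds in Model II.

By (A.15), the probability in (A.16), averaged over $F_j$, tends to one. Since $|F_j-g_0|_\gamma\le r$ with probability at least $0.9$, some realization of $F_j$ will serve as $g_1$. This proves the claim.

*Step 3: iteration.* Start from $g=0$ and $\Lambda=1$. Apply Step 2 with $k=k_0,k_0+1,\dots$, each time starting from the trend and the flat function produced at the previous stage. Let $N_k$ be the sample size obtained at stage $k$.

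For fixed $n$, the probability in (A.16) is lower semicontinuous in the trend and the error covariance matrix. This is because nonsingular Gaussian densities depend continuously in $L^1$ on their parameters, and the event is open in $g$ for each value of $Y$ and $\hat h$.

Stage $k$ changes the trend by at most $r$ in Hölder norm, and changes each covariance by at most $I_kN_k^{-\alpha/3}$. We can therefore take the successive values of $r$ so small, and the $N_k$ so large, that:

* the trends converge in Hölder norm;
* the added bumps have disjoint supports, moving toward zero;
* every inequality (A.16) survives in the limit.

The limit $\Lambda(\lambda)=1+\sum_kD_k(N_k^{1/3}\lambda)$ lies between 1 and 3. It is slowly varying, because the $k$th bump has Lipschitz constant $2/k$ as a function of $\log\lambda$. At sample size $N_k$, the loss ratio exceeds $k$ with probability greater than $\frac12$. ∎

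### Proof of the Corollary

Let $S$ have index $\alpha-1$. The smooth variation theorem (Bingham, Goldie and Teugels 1987, Theorem 1.8.2) gives a $\psi$ with

$$\log S(e^x)-\psi(x)\to0,\qquad\psi'(x)\to\alpha-1,\qquad\psi''(x)\to0\qquad(x\to-\infty).$$

For fixed $\eta>0$, continue $\psi$ linearly to the right of a suitable point. Potter's bounds (ibid., Theorem 1.5.6) give $S(\lambda)\le C_{S,\eta}(\lambda/\lambda_n)^\eta S(\lambda_n)$ for $\lambda\ge\lambda_n$. Hence $S\in\mathcal S_n(a,\eta)$ for all large $n$.

It remains to show that, with $m=\eta^{-1/a}$, the quantity $\limsup_n\rho_n(\hat h_m)$ is at most $s$ for some fixed $\eta$. If not, there would be $\eta_j\to0$ and $n_j$ increasing as fast as desired, with regret greater than $s$ at each pair $(n_j,\eta_j)$. This contradicts (3.1). ∎

### Verification of (2)–(4)

*Cosine series.* Here $\phi=1_{[0,\pi]}$, so $J_1=J_2$. Summing a geometric series shows that the coefficient of $e_\lambda$ on the $k$th normalized cosine vector is at most $C/(1+|n\lambda-\pi k|)$ in modulus. Each term of the integrand in (2) equals the energy of $e$ on the wrong side of the cutoff. This is at most $C/(1+|u-\pi|/h)$, whose integral is $O(h\log n)$.

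The cosine vectors are eigenvectors of $\Delta_1'\Delta_1$, with eigenvalues $4\sin^2(\pi k/2n)\ge(2k/n)^2$. This gives (4).

*Local linear estimator.* Here $\phi(u)=\int K(y)\cos(uy)\,dy$. Row $i$ of $W_h$ has entries

$$b^{-1}\{c_i+d_i(j-i)/b\}K((j-i)/b),$$

with $c_i$ and $d_i$ bounded, and it sums to one. This gives the norm bound and (4).

Interior rows have a common real frequency response. It is $\phi(u)+O((1+u)/b)$ by Riemann approximation, and $O(u^{-2})$ by two summations by parts. These rows contribute $O(b^{-1/3})$ to the integral of the first two terms in (2). The remaining $O(b)$ rows have response $O(\min(1,1/u))$, by one summation by parts, and contribute $O(h\log n)$.

The matrix $W_h-W_h'$ has $O(b^2)$ nonzero entries, each $O(1/b)$. By Parseval's identity, $\int_0^{\pi b}\|(W_h-W_h')e\|^2du=O(h)$. This completes (2).

For $\alpha<1$, $J_1$ and $J_2$ are the same positive multiple of $E|X|^{-\alpha}$ and $E|X+X'|^{-\alpha}$, where $X$ and $X'$ are independent with density $K$. Symmetry and unimodality give $\Pr(|X+y|\le r)\le\Pr(|X|\le r)$ for all $y$ and $r$. Hence (3) holds, the case $\alpha=1$ following by continuity.

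*Discrete spline.* Here $\phi(u)=(1+u^{2p})^{-1}$, so (3) is immediate. The matrix $W_h$ is symmetric with norm at most one. Since $W_hg$ minimizes the penalized sum of squares, $\|g-W_hg\|^2\le h^{2p}\sup|g^{(p)}|^2$, which gives (4).

Let $\phi_b=\{1+(2b\sin(\lambda/2))^{2p}\}^{-1}$, where $\lambda=u/b$. For $n\lambda$ larger than a suitable constant, take a cutoff sequence $\chi$ that vanishes at the first and last $2p$ points, equals one except at $O(1/\lambda)$ points near the ends, and has $j$th differences $O(\lambda^j)$ for $j\le2p$. Then

$$(I+b^{2p}\Delta_p'\Delta_p)(\phi_b\chi e)=e+y,$$

where $y$ is bounded and is supported on $O(1/\lambda)$ points. Thus $W_he=\phi_b\chi e-W_hy$, with $\|y\|^2\le Ch/u$. It follows that

$$\|W_he-\phi_be\|^2\le Ch/u,\qquad|\langle e,W_he\rangle-\phi_b|\le C\{h/u+\phi_b(h/u)^{1/2}\}.$$

For the remaining values $u=O(h)$, both quantities are bounded. Finally, $|\phi_b-\phi(u)|\le C\min(u^2/b^2,u^{-2})$. Integration gives (2). ∎
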